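\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\av}[1]{\mathbb{A}\Big[#1\Big]}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Critical exponent for the stochastic $p$-Laplace equation]
{Stochastic $p$-Laplace equation on $\R^d$ with localized additive noise: Critical Exponent, Invariant Measures and Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-time behaviour of the undamped $p$-Laplace equation on $\R^d$, $1<p<\infty$, driven by an additive Wiener noise with bounded, compactly supported coefficients and nonzero spatial integral. We prove that an invariant probability measure on $L^2(\R^d)$ exists if and only if $p<p_c:=4d/(d+2)$. It is then unique and attracts every solution. The mean energy grows like an explicit power of time if $p>p_c$, and logarithmically if $p=p_c$ and $d\ge2$. For $2\le p<p_c$ we also obtain a large deviation principle for the invariant measures, and a transportation cost inequality of order $p$ whose constant is independent of the time horizon.
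\end{abstract}
\maketitle

\section{Introduction}
Let $W$ be a cylindrical Wiener process on a separable Hilbert space $\cH$. This paper concerns the behaviour, as $t\to\infty$, of the solution of
\begin{equation}\label{eq:spde}
\begin{aligned}
du-{\rm div}_x(|\nabla u|^{p-2}\nabla u)\,dt&=\sigma\,dW(t),\quad (t,x)\in(0,\infty)\times\R^d,\\
u(0)&=u_0\in L^2(\R^d),
\end{aligned}
\end{equation}
where $1<p<\infty$, $d\ge1$, and the noise coefficient $\sigma$ is independent of $u$ and acts in a bounded region of space. The equation describes nonlinear filtration in an infinite medium fed by a localized random source. There is no boundary and no absorption, so an equilibrium can be reached only if diffusion alone disposes of what the source injects.

On bounded domains the ergodic theory of \eqref{eq:spde} is well developed; see \cite{LT,GT,Wang,BT} and the survey \cite{CGT}. It rests on the Poincar\'e inequality and on compact embeddings, both of which fail on $\R^d$. On the whole space, Schmitz and Zimmermann \cite{SZ} proved well-posedness for all $p$ and $d$. Long-time results are available there after adding a damping term, as in \cite{Krause}. Without damping, they are available for the stochastic heat equation; see \cite{CE} and its references. In particular, for $p=2$ and a localized noise with nonzero integral, the Fourier transform shows that \eqref{eq:spde} has an invariant measure on $L^2(\R^d)$ exactly when $d\ge3$. We know of no corresponding criterion for $p\ne2$.

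Our starting point is the work of Majee \cite{Majee}, which follows the bounded domain results of \cite{KM}. For the equation on $\R^d$ with Lipschitz multiplicative noise, it establishes a large deviation principle (LDP) on $C([0,T];L^2(\R^d))$. For bounded noise coefficients it also gives a quadratic transportation cost information (TCI) inequality, with a constant exponential in $T$. It is natural to ask whether the law of the solution stays concentrated as $T\to\infty$, and whether there is an equilibrium whose rare events can be quantified. Recent results of this kind, such as the LDPs in \cite{LTZ,WY} and the TCI inequalities in \cite{ShZ}, concern equations with a Poincar\'e inequality or a reaction term.

\subsection{Aim and outline of the paper}
We show that for localized additive noise these questions are governed by the exponent $p_c$ below. Put
\begin{equation}\label{eq:exponents}
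p_c:=\frac{4d}{d+2},\qquad \lambda:=p+d(p-2),\qquad
\kappa:=\frac{(d+2)(p-p_c)}{2\lambda}=\frac{\lambda+p-2d}{2\lambda}.
\end{equation}
We use $\kappa$ only when $p\ge\min\{2,p_c\}$, in which case $\lambda>0$. Here is a heuristic derivation. The net mass injected up to time $t$ is $M\approx\sqrt t$. A Barenblatt profile of mass $M$ and age $t$ has radius $R\approx(M^{p-2}t)^{1/\lambda}$, and hence energy $M^2R^{-d}\approx t^\kappa$.

The difficulty is that the source injects mass of both signs. The nonlinear smoothing effect sees the $L^1$ norm rather than the net mass, so one must prove that the two signs actually cancel. We proceed as follows.
\begin{itemize}
\item[a)] For $p\ge2$ and $u_0=0$ we prove $\E\|u(t)\|_{L^1}\le C\sqrt t$ for $t\ge1$. The $L^1$ contraction and Gaussian concentration bound the integral of $u(t)$ over any one set by $C\sqrt t$. The difference of two solutions is nearly determined by finitely many such integrals. A doubling argument in time combines these two facts; see Lemma \ref{lem:L1}.
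\item[b)] For $p<2$ the diffusivity is small where the gradient is large. We bound the energy by the response to small kicks, bound this response by the energy, and close the resulting inequality.
\item[c)] For $p\ge p_c$ and a noise with nonzero integral, we compare the injected mass with the flux through large annuli. This gives lower bounds for the energy and excludes invariant measures.
\item[d)] For $2\le p<p_c$ the influence of the remote past is summable over dyadic time scales. This yields an LDP for the invariant measures and a TCI inequality which is uniform in time.
\end{itemize}

Section \ref{sec:technical} contains the assumptions and the main results. Basic estimates are collected in Section \ref{sec:path}, and steps a) and b) are carried out in Sections \ref{sec:deg} and \ref{sec:sing}. The three main theorems are proved in Sections \ref{sec:crit}, \ref{sec:ldp} and \ref{sec:tci}.

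\section{Preliminaries and technical framework}\label{sec:technical}
We write $H=L^2(\R^d)$, $\|\cdot\|_r$ for the norm of $L^r(\R^d)$, $p'=p/(p-1)$ and $\Delta_pv={\rm div}(|\nabla v|^{p-2}\nabla v)$. Positive constants $c,C$ may change from line to line. They may depend on $d,p,\sigma$, but never on time. As in \cite{SZ,Majee}, let
$$\mathcal Y=\{v\in H:\ \nabla v\in L^p(\R^d)^d\}.$$
We realize $W=\sum_k\beta_ke_k$ as a two-sided process on its canonical space $(\Omega,\mathcal F,\PP)$, where $\{e_k\}$ is an orthonormal basis of $\cH$. The completed $\sigma$-field generated by the increments before time $t$ is $\mathcal F_t$. With $\phi_k=\sigma e_k$, our assumptions are:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} Each $\phi_k$ vanishes outside the unit ball, and $\sum_k\|\phi_k\|_\infty^2<\infty$.
\item\label{A2} $\bar m^2:=\sum_k\big(\int\phi_k\,dx\big)^2>0$.
\end{enumerate}
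Any other ball can be reduced to the unit ball by rescaling $x$ and $t$. A single Brownian motion is allowed. Assumption \ref{A1} is in force throughout, while \ref{A2} is used only for lower bounds. Set $c_k=\max\{\|\phi_k\|_1,\|\phi_k\|_\infty\}$ and fix $S>0$ with $\sum_kc_k^2\le S^2$. Then $\|\sigma h\|_r\le S\|h\|_{\cH}$ for $1\le r\le\infty$.

\begin{defi}
A solution starting at time $s$ from $\eta\in L^2(\Omega,\mathcal F_s;H)$ is a continuous, adapted, square integrable $H$-valued process $u$ such that $\nabla u\in L^p(\Omega\times(s,T)\times\R^d)$ for all $T>s$ and, almost surely,
$$u(t)=\eta+\int_s^t\Delta_pu(r)\,dr+\sigma(W(t)-W(s))\quad\text{in }\mathcal Y',\qquad t\ge s.$$
\end{defi}

\begin{thm}[\cite{SZ}]
There is a unique solution $u(t)=u(t;s,\eta)$, and
\begin{equation}\label{eq:energy}
\E\|u(t)\|_2^2+2\,\E\int_s^t\|\nabla u\|_p^p\,dr\le\E\|\eta\|_2^2+S^2(t-s).
\end{equation}
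\end{thm}

The gradient bound and \eqref{eq:energy} come from the construction in \cite[Section 2]{SZ}. The equation holds path by path, and two solutions with the same noise contract in $H$ (Lemma \ref{lem:contr}). Hence $u(t;s,x)$ is a measurable function of $x\in H$ and of the increments of $W$ on $[s,t]$, and the flow and Markov properties hold. We put
$$U_t:=u(0;-t,0),\qquad \mu_t:={\rm Law}(U_t)={\rm Law}(u(t;0,0)).$$
Finally, ${\tt W}_r$ denotes the $L^r$-Wasserstein distance and $\Ent(\cdot|\cdot)$ the relative entropy.

\subsection{Invariant measures}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $1<p<\infty$, and assume \ref{A1}.
\begin{itemize}
\item[i)] If $p<p_c$, then \eqref{eq:spde} has exactly one invariant probability measure $\mu$ on $H$. It has a finite second moment, and ${\tt W}_2({\rm Law}(u(t)),\mu)\to0$ for every $u_0\in H$. If $2\le p<p_c$, then ${\tt W}_2(\mu_t,\mu)\le Ct^{\kappa/2}$ for $t\ge1$.
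\item[ii)] If $p\ge p_c$ and \ref{A2} holds, then \eqref{eq:spde} has no invariant probability measure on $H$.
\item[iii)] If \ref{A2} holds and $u_0\in H$, then for all sufficiently large $t$,
\begin{align*}
c\,t^\kappa&\le\E\|u(t)\|_2^2\le C\,t^\kappa&&\text{if }p>p_c,\\
c\log t&\le\E\|u(t)\|_2^2\le C\log t&&\text{if }p=p_c\text{ and }d\ge2.
\end{align*}
\end{itemize}
\end{thm}

\subsection{Large deviation principle}
Let $u_\eps$ solve \eqref{eq:spde} with $\eps\sigma$ in place of $\sigma$. For $u_0=0$, Brownian scaling gives the identity in law
\begin{equation}\label{eq:scaling}
u_\eps(t)\overset{d}{=}\eps^{2/p}\,u\big(\eps^{2(p-2)/p}t\big).
\end{equation}
We recall the finite horizon result of \cite[Theorems 2.3 and 2.4, Subsection 4.2]{Majee}. It is not used in the proof of Theorem \ref{thm:main}.

\begin{thm}[\cite{Majee}]\label{thm:majee}
For $h\in L^2(0,T;\cH)$, the skeleton equation $\partial_tu_h=\Delta_pu_h+\sigma h$, $u_h(0)=u_0$, has a unique solution in $C([0,T];H)$ with $\nabla u_h\in L^p$. On bounded sets, $h\mapsto u_h$ is continuous from the weak topology to $C([0,T];H)$. The family $\{u_\eps\}$ satisfies the LDP on $C([0,T];H)$ with speed $\eps^{-2}$ and good rate function $f\mapsto\inf\{\frac12\|h\|_{L^2}^2:u_h=f\}$.
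\end{thm}

For $h\in L^2(-\infty,0;\cH)$, let $U_t^h$ be the value at time $0$ of the skeleton solution started from zero at time $-t$.

\begin{thm}\label{thm:ldp}
Assume \ref{A1} and $2\le p<p_c$. Then $U^h_\infty=\lim_{t\to\infty}U_t^h$ exists in $H$. As $\eps\to0$, the invariant measures $\mu^\eps$ of $u_\eps$ satisfy the LDP on $H$ with speed $\eps^{-2}$ and good rate function
$${\tt V}(x)=\inf\Big\{\frac12\int_{-\infty}^0\|h(s)\|_{\cH}^2\,ds:\ U_\infty^h=x\Big\},\qquad\inf\emptyset=\infty.$$
\end{thm}

\subsection{Transportation cost information inequality}
The concentration function of a probability measure $\nu$ on a metric space is
$$\alpha_\nu(r)=\sup\big\{\nu({\rm dist}(\cdot,A)>r):\ \nu(A)\ge1/2\big\}.$$
We set $\alpha_*(r)=\sup_{t>0}\alpha_{\mu_t}(r)$.

\begin{thm}\label{thm:tci}
Assume \ref{A1}.
\begin{itemize}
\item[i)] Let $2\le p<p_c$. There is a constant ${\tt C}$, independent of $T$ and $u_0$, such that the law $\pi$ of $u$ on $C([0,T];H)$, with the supremum norm, satisfies
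\begin{equation}\label{eq:tci}
{\tt W}_p(\nu,\pi)^p\le{\tt C}\,\Ent(\nu|\pi)\quad\text{for all probability measures }\nu.
\end{equation}
The same holds on $H$ for $\pi=\mu_t$ and $\pi=\mu$. In all these cases $\alpha_\pi(r)\le Ce^{-cr^p}$.
\item[ii)] Assume \ref{A2}. For every $p>1$, $\alpha_*(r)\ge e^{-Cr^p}$ for large $r$. If $p>p_c$, then $\alpha_*(r)\ge1/4$ for all $r$.
\end{itemize}
Consequently, if \ref{A2} holds and $p\ne p_c$, a bound $\alpha_*(r)\le Ce^{-cr^2}$ holds if and only if $2\le p<p_c$.
\end{thm}

\begin{rem}
The range $2\le p<p_c$ is nonempty exactly when $d\ge3$. We do not determine the growth rate for $(d,p)=(1,4/3)$, the concentration at $p=p_c$, or the behaviour for $p\ge p_c$ when \ref{A2} fails. Multiplicative noise, which is allowed on finite horizons in \cite{Majee}, is not treated here.
\end{rem}

\section{Pathwise estimates and Gaussian concentration}\label{sec:path}
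The deterministic tools of this section are classical; see \cite{BC} for the contraction properties, \cite{Veron,Porzio} for the smoothing effect and \cite{DiB} for local estimates. We give proofs because we need them in the presence of a rough forcing.

\subsection{Differences of solutions}
\begin{lem}\label{lem:contr}
Let $u,v\in C([s,T];H)$ have gradients in $L^p((s,T)\times\R^d)$. Suppose that $w=u-v$ satisfies $\partial_tw=\Delta_pu-\Delta_pv+f$ with $f\in L^1(s,T;H)$. Then, for $s<t\le T$,
\begin{equation}\label{eq:contr}
\|w(t)\|_r\le\|w(s)\|_r+\int_s^t\|f\|_r,\qquad r=1,2,\infty.
\end{equation}
If $f=0$ and $\mathcal D:=(|\nabla u|^{p-2}\nabla u-|\nabla v|^{p-2}\nabla v)\cdot\nabla w$, then
\begin{equation}\label{eq:diss}
\|w(t)\|_2^2+2\int_s^t\!\!\int\mathcal D=\|w(s)\|_2^2.
\end{equation}
If $f=0$ and $p\ge2$, then
\begin{equation}\label{eq:smooth}
\|w(t)\|_2^2\le\frac{C\|w(s)\|_1^{1+p/\lambda}}{(t-s)^{d/\lambda}},\qquad
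\|w(t)\|_\infty\le\frac{C\|w(s)\|_1^{p/\lambda}}{(t-s)^{d/\lambda}}.
\end{equation}
\end{lem}

\begin{proof}
Let $j\in C^2(\R)$ be convex, with $j(0)=j'(0)=0$ and $j''$ bounded. Mollify the equation in time, test with $j'$ of the mollified function, and remove the mollification. This gives
$$\frac{d}{dt}\int j(w)=-\int j''(w)\mathcal D+\int j'(w)f.$$
Since $\mathcal D\ge0$, taking $j(z)=z^2$ and letting $j$ increase to $|\cdot|$ give \eqref{eq:diss} and \eqref{eq:contr} for $r=2,1$. For $r=\infty$, apply the same computation to $j(\pm w-k(t))$, where $j$ vanishes exactly on $(-\infty,0]$ and $k(t)=\delta+\|w(s)\|_\infty+\int_s^t\|f\|_\infty$, and let $\delta\downarrow0$.

Now let $f=0$ and $p\ge2$, so that $\mathcal D\ge c|\nabla w|^p$. Put $w_k=(|w|-k)_+$ for $k\ge0$. By approximation in the chain rule, $\|w_k\|_1$ is nonincreasing and $\frac d{dt}\|w_k\|_2^2\le-c\|\nabla w_k\|_p^p$. The Gagliardo--Nirenberg inequality
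$$\|z\|_2^{2+2\lambda/d}\le C\|\nabla z\|_p^p\,\|z\|_1^{(\lambda+p)/d}$$
then gives the first bound in \eqref{eq:smooth}, for every $w_k$ and on every subinterval.

For the second bound put $\tau=t-s$, $k_n=k(1-2^{-n})$, $t_n=t-2^{-n}\tau$ and $M_n=\|w_{k_n}(t_n)\|_1$. Since $w_{k_{n+1}}\le2^{n+1}k^{-1}w_{k_n}^2$, we have
$$M_{n+1}\le C^{n+1}k^{-1}\tau^{-d/\lambda}M_n^{1+p/\lambda}.$$
If $k$ is a large multiple of $\tau^{-d/\lambda}M_0^{p/\lambda}$, then $M_n\to0$ geometrically, by induction. As $\|w_k(t)\|_1\le M_n$, we get $|w(t)|\le k$.
\end{proof}

\subsection{Estimates away from the source}
For $R\ge8$ consider the annuli
$$A_R=\{R<|x|<2R\},\quad A_R'=\{R/2<|x|<4R\},\quad A_R''=\{R/4<|x|<8R\}.$$
Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$, and put $\psi_R=\psi(\cdot/R)$. Define the injected mass and the flux by
$$m(t)=\sum_k\beta_k(t)\int\phi_k\,dx,\qquad J_R(s,t)=\frac1R\int_s^t\!\!\int_{A_R}|\nabla u|^{p-1}.$$
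Testing the equation with $\psi_R$, and using H\"older's inequality, we obtain
\begin{gather}
\big|\langle u(t)-u(s),\psi_R\rangle-(m(t)-m(s))\big|\le CJ_R(s,t),\label{eq:mass}\\
J_R(s,t)\le\frac CR\big((t-s)R^d\big)^{1/p}\Big(\int_s^t\!\!\int_{A_R}|\nabla u|^p\Big)^{1/p'}.\label{eq:holder}
\end{gather}

\begin{lem}
Let $p>1$ and $R\ge8$. Every solution satisfies, almost surely,
\begin{equation}\label{eq:cacc}
\int_s^t\!\!\int_{A_R}|\nabla u|^p\le C\|u(s)\|_{L^2(A_R')}^2+CR^{-\lambda-d}\int_s^t\|u\|_{L^1(A_R')}^p.
\end{equation}
If $u(s)=0$, then
\begin{equation}\label{eq:tail}
\int_{|x|>2R}|u(t)|\le CJ_R(s,t)\le C\,\frac{t-s}{R^{\lambda}}\Big(\frac1{t-s}\int_s^t\|u\|_{L^1(A_R')}^p\Big)^{1/p'}.
\end{equation}
\end{lem}

\begin{proof}
Outside the unit ball the equation has no forcing, so the test functions below are justified by time mollification. For $\rho\in[0,1]$ let $A^\rho=\{(1-\rho/2)R<|x|<(2+2\rho)R\}$ and $\Phi(\rho)=\int_s^t\int_{A^\rho}|\nabla u|^p<\infty$. For $\rho<\rho'$, test with $\zeta^pu$, where $\zeta$ is a cutoff between $A^\rho$ and $A^{\rho'}$. Young's inequality gives
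$$\Phi(\rho)\le\|u(s)\|^2_{L^2(A'_R)}+C(\rho'-\rho)^{-p}R^{-p}\int_s^t\!\!\int_{A^{\rho'}}|u|^p.$$
Note that $\lambda+d=p+d(p-1)$. By the Gagliardo--Nirenberg inequality on annuli and scaling, for $0<\delta\le1$,
$$R^{-p}\int_{A^{\rho'}}|u|^p\le\delta\int_{A^{\rho'}}|\nabla u|^p+C\delta^{-d/p'}R^{-\lambda-d}\|u\|_{L^1(A'_R)}^p.$$
Take $\delta$ to be a small multiple of $(\rho'-\rho)^p$, so that $\Phi(\rho')$ appears with a factor at most $1/2$. The iteration lemma \cite[Lemma 6.1]{Giusti} yields \eqref{eq:cacc}.

For the first inequality in \eqref{eq:tail}, test with $(1-\psi_R)j'(u)$, where $j$ is convex, $|j'|\le1$ and $j$ increases to $|\cdot|$. The second follows from \eqref{eq:holder} and \eqref{eq:cacc}, because $-1+d/p-(\lambda+d)/p'=-\lambda$.
\end{proof}

\subsection{Gaussian concentration}
Fix a deterministic $h\in L^2(\R;\cH)$. By the Cameron--Martin theorem, replacing $W$ by $W+\int_0^\cdot h$ turns a solution almost surely into a solution with the additional force $\sigma h$. By \eqref{eq:contr}, this changes $U_t$ by at most $S\sqrt t\,\|h\|_{L^2}$, both in $L^1$ and in $L^2$. Moreover, $\E\|U_t\|_1$ is locally bounded in $t$, by \eqref{eq:energy} and the first inequality in \eqref{eq:tail} with $R=8$.

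Let $F$ be one of $\|U_t\|_1$, $\|U_t\|_2$ or $\int_QU_t\,dx$, where $Q$ is a bounded Borel set. The concentration inequality for functionals that are Lipschitz in Cameron--Martin directions \cite[Section 4.5]{Bog} gives
\begin{equation}\label{eq:gauss}
\PP(|F-\E F|>r)\le2\exp\big(-r^2/(2S^2t)\big).
\end{equation}
By uniqueness, $U_t$ is an odd function of $W$, so its law is symmetric. Therefore
\begin{equation}\label{eq:weak}
\E\Big|\int_QU_t\,dx\Big|\le C\sqrt t,\qquad\text{with $C$ independent of }Q.
\end{equation}

\section{A-priori estimates: the case $p\ge2$}\label{sec:deg}
\subsection{Square root growth of the $L^1$ norm}
The next lemma moves the absolute value in \eqref{eq:weak} inside the integral.

\begin{lem}\label{lem:L1}
Let $p\ge2$ and $1\le q<\infty$. Then $(\E\|U_t\|_1^q)^{1/q}\le C_q(1+\sqrt t)$ for all $t\ge0$.
\end{lem}

\begin{proof}
By \eqref{eq:gauss} it is enough to bound $n(t):=\sup_{s\le t}\E\|U_s\|_1$, which is finite. Fix $\tau\ge1$ and $t\in[\tau,2\tau]$, and set
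$$N=n(2\tau)+\sqrt\tau,\qquad\rho=(\tau N^{p-2})^{1/\lambda}\ge1.$$
By \eqref{eq:gauss},
\begin{equation}\label{eq:momN}
\E\|U_s\|_1^q\le C_qN^q\qquad(s\le2\tau,\ 1\le q<\infty).
\end{equation}
Let $u=u(\cdot;-t,0)$, $v=u(\cdot;-\tau,0)$ and $w=u-v$ on $[-\tau,0]$. Then $w(0)=U_t-U_\tau$, and $w(-\tau)$ has the law of $U_{t-\tau}$. By \eqref{eq:smooth} and \eqref{eq:momN},
$$\E\|w(-\tau/2)\|_2^2\le C\tau^{-d/\lambda}N^{1+p/\lambda}=CN^2\rho^{-d}.$$
In view of \eqref{eq:diss}, there is a deterministic time $s\in(-\tau/2,0)$ with
\begin{equation}\label{eq:goodtime}
\E\|\nabla w(s)\|_p^p\le C\tau^{-1}N^2\rho^{-d}=CN^p\rho^{-\lambda-d}.
\end{equation}

Let $K\ge8$ and $Q=[-2K\rho,2K\rho]^d$. Apply \eqref{eq:tail} with $R=K\rho$ to $u$ and to $v$, each from its own starting time. With \eqref{eq:momN} this gives
\begin{equation}\label{eq:outside}
\E\|w(s)\|_{L^1(\R^d\setminus Q)}\le C\tau(K\rho)^{-\lambda}N^{p-1}=CK^{-\lambda}N.
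\end{equation}
Since $(\lambda+d)/p=1+d/p'$, H\"older's inequality and \eqref{eq:goodtime} give $\E\|\nabla w(s)\|_{L^1(Q)}\le CK^dN/\rho$. Divide $Q$ into $L^d$ equal cubes $Q_i$. The $L^1$ Poincar\'e inequality on each of them gives
$$\|w(s)\|_{L^1(Q)}\le\sum_i\Big|\int_{Q_i}w(s)\Big|+\frac{CK\rho}L\|\nabla w(s)\|_{L^1(Q)}.$$
Applying \eqref{eq:weak} to $u(s)$ and to $v(s)$, we obtain
\begin{equation}\label{eq:inside}
\E\|w(s)\|_{L^1(Q)}\le CL^d\sqrt\tau+CK^{d+1}L^{-1}N.
\end{equation}

The constants in \eqref{eq:outside} and \eqref{eq:inside} do not depend on $K,L,t,\tau$. Choose first $K$ and then $L$ large. By \eqref{eq:contr},
$$\E\|U_t-U_\tau\|_1\le\E\|w(s)\|_1\le\tfrac15N+C\sqrt\tau.$$
Taking the supremum over $t\in[\tau,2\tau]$ gives $n(2\tau)\le n(\tau)+\frac15n(2\tau)+C\sqrt\tau$, that is,
$$n(2\tau)\le\tfrac54\,n(\tau)+C\sqrt\tau.$$
Since $5/4<\sqrt2$, iteration gives $n(2^j)\le C2^{j/2}$.
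\end{proof}

\subsection{Energy bounds}
\begin{lem}\label{lem:deg}
Let $p\ge2$ and $1\le q<\infty$. For $1\le\tau\le t\le2\tau$,
\begin{equation}\label{eq:dyadic}
\big(\E\|U_t-U_\tau\|_r^q\big)^{1/q}\le C_q\times
\begin{cases}\tau^{1/2},&r=1,\\ \tau^{\kappa/2},&r=2,\\ \tau^{\kappa-1/2},&r=\infty.\end{cases}
\end{equation}
Moreover:
\begin{itemize}
\item[i)] If $p<p_c$, then $U_t$ has a limit $U_\infty$ in $L^q(\Omega;H)$, and $\|U_t-U_\infty\|_{L^q(\Omega;H)}\le C_qt^{\kappa/2}$ for $t\ge1$.
\item[ii)] If $p>p_c$, then $\|U_t\|_{L^q(\Omega;H)}\le C_q(1+t)^{\kappa/2}$.
\item[iii)] If $p=p_c$, then $\E\|U_t\|_2^2\le C\log(2+t)$, and
\begin{equation}\label{eq:UI}
\E\|U_t\|_{L^1(A_R')}^q\le C_qR^{qd/2}\qquad(t\ge0,\ R\ge8).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:contr} to $w=u(\cdot;-t,0)-u(\cdot;-\tau,0)$ on $[-\tau,0]$, and bound $\|w(-\tau)\|_1$ by Lemma \ref{lem:L1}. In view of \eqref{eq:exponents}, this gives \eqref{eq:dyadic}. For $t\le1$, all moments of $\|U_t\|_2$ are bounded, by \eqref{eq:energy} and \eqref{eq:gauss}. Summing \eqref{eq:dyadic} over dyadic times proves i) and ii).

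Let $\kappa=0$ and $t\ge1$. Write $U_t-U_1=\sum_{1\le2^j\le t}w_j$ with $w_j=U_{2^{j+1}\wedge t}-U_{2^j}$. For $i\le j$,
$$\E|\langle w_i,w_j\rangle|\le\E\big[\|w_i\|_1\|w_j\|_\infty\big]\le C2^{(i-j)/2},$$
which gives the logarithmic bound. Finally,
$$\|U_t\|_{L^1(A'_R)}\le\|U_{t\wedge R^d}\|_1+CR^d\|U_t-U_{t\wedge R^d}\|_\infty,$$
so \eqref{eq:UI} follows from Lemma \ref{lem:L1} and from \eqref{eq:dyadic} with $r=\infty$, summed over $\tau=2^jR^d$.
\end{proof}

\begin{rem}
We have $\kappa<1/2$ exactly when $p<2d$. By \eqref{eq:dyadic}, $U_t$ therefore converges locally in space for $2\le p<2d$. In this range the loss of the invariant measure at $p_c$ comes from the far field.
\end{rem}

\section{A-priori estimates: the case $1<p<2$}\label{sec:sing}
In this section we prove the following.

\begin{lem}\label{lem:sing}
Let $1<p<2$. If $p<p_c$, then $\sup_t\E\|U_t\|_2^2<\infty$. If $p>p_c$, which forces $d=1$, then $\E\|U_t\|_2^2\le C(1+t)^\kappa$.
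\end{lem}

Let $u=u(\cdot;0,0)$, fix $T\ge1$, and put
$$Y^2=1+\sup_{t\le T}\E\|u(t)\|_2^2<\infty,\qquad\gamma=\frac{2-p}p\in(0,1).$$

\subsection{Reduction to the response to a kick}
We combine a Poincar\'e inequality in probability with a decay estimate, a strategy familiar from stochastic homogenization \cite{GNO}. A \emph{kick ending at time $s$} is a control $h=\eps|I|^{-1}\mathbf 1_Ie_k$, where $I\subset[0,T]$ is an interval with right endpoint $s$, and $0<\eps c_k\le1$. Let $v$ be the solution with the additional force $\sigma h$, and set
$$w=\frac{v-u}{\eps c_k},\qquad y(\ell)=\E\|w(s+\ell)\|_2^2.$$
By \eqref{eq:contr}, $y$ is nonincreasing on $[0,\infty)$, and for $t\le T$,
\begin{equation}\label{eq:unit}
\|w(t)\|_1,\ \|w(t)\|_2,\ \|w(t)\|_\infty\le1,\qquad\E\|v(t)\|_2^2\le2Y^2.
\end{equation}
Let $\Gamma(\ell)\in[0,1]$ be the supremum of $y(\ell)$ over all kicks with $s+\ell\le T$. It is nonincreasing. We claim that
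\begin{equation}\label{eq:var}
Y^2\le1+S^2\int_0^T\Gamma(\ell)\,d\ell.
\end{equation}

To see this, divide $[0,t]\subset[0,T]$ into intervals $I_i$ of length $\delta=2^{-n}t$. Condition $u(t)$ on the standard Gaussian variables $\delta^{-1/2}\int_{I_i}d\beta_k$, $i\le2^n$, $k\le n$. By \eqref{eq:contr}, the conditional expectation $G_n$ is a Lipschitz $H$-valued function of these variables. It has mean zero by symmetry. Shifting the variable $(i,k)$ by a small $z>0$ amounts to a kick with $\eps=z\delta^{1/2}$. Jensen's inequality and Fatou's lemma thus give $\E\|\partial_{i,k}G_n\|_2^2\le\delta c_k^2\,\Gamma(t-i\delta)$. By the Gaussian Poincar\'e inequality,
$$\E\|G_n\|_2^2\le S^2\Big(\delta+\int_0^t\Gamma(\ell)\,d\ell\Big).$$
The martingale $G_n$ converges to $u(t)$ in $L^2(\Omega;H)$, which proves \eqref{eq:var}.

\subsection{Decay of the response}
Fix a kick and $\ell\ge1$ with $s+2\ell\le T$. Write $\mathbb A[X]=\ell^{-1}\E\int_{s+\ell}^{s+2\ell}X(t)\,dt$ and $g=|\nabla u|+|\nabla v|$. After time $s$, both $u$ and $v$ solve \eqref{eq:spde}. By the monotonicity of $y$, \eqref{eq:energy} and \eqref{eq:unit},
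\begin{equation}\label{eq:avg}
y(2\ell)\le\mathbb A\big[\|w\|_2^2\big],\qquad\av{\int g^p}\le C(1+Y^2/\ell).
\end{equation}
For $p<2$ one has $\mathcal D\ge c\,g^{p-2}|\nabla(v-u)|^2$, with the right side read as $0$ where $g=0$. So \eqref{eq:diss} gives $\mathbb A[\int g^{p-2}|\nabla w|^2]\le Cy(\ell)/\ell$. By H\"older's inequality in $(\omega,t,x)$, for every Borel set $O\subset\R^d$,
\begin{equation}\label{eq:weighted}
\av{\int_O|\nabla w|^p}^{2/p}\le C\,\frac{y(\ell)}\ell\,\av{\int_Og^p}^\gamma.
\end{equation}
We first show that, if $p<p_c$, there is $\varsigma=\varsigma(d,p)\in(0,1)$ such that
\begin{equation}\label{eq:rec}
y(2\ell)\le\tfrac14y(\ell)+CY^2\ell^{-1-\varsigma}.
\end{equation}

\subsubsection{\bf The case $d\ge2$}
Let $p^*=dp/(d-p)$ and $q=\min\{p,(p^*)'\}\in(1,p]$. By \eqref{eq:unit}, $\|w\|_{p^*}\le1$. Also, $\|w\|_2^2$ is at most $\|w\|_{p^*}^{p^*}$ if $p^*\le2$, and at most $\|w\|_{p^*}^{(p^*)'}$ if $p^*>2$. In both cases the Sobolev inequality gives $\|w\|_2^2\le C\|\nabla w\|_p^q$. By \eqref{eq:avg}, \eqref{eq:weighted} and the inequalities of Jensen and Young,
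$$y(2\ell)\le C\big(y(\ell)Y^{2\gamma}/\ell\big)^{q/2}\le\tfrac14y(\ell)+C\big(Y^{2\gamma}/\ell\big)^{q/(2-q)}.$$
Since $1<q/(2-q)\le1/\gamma$, this proves \eqref{eq:rec}.

\subsubsection{\bf The case $d=1$}
For the moment let $p\in(1,2)$ be arbitrary. Sum \eqref{eq:cacc} for $u$ and $v$ over $R=2^i\rho$, $i\ge0$. Since $\lambda+1=2p-1$ and $\|u\|_{L^1(A_R')}\le CR^{1/2}\|u\|_2$, we get
\begin{equation}\label{eq:far}
\av{\int_{|x|>\rho}g^p}\le C\big(Y^2/\ell+Y^p\rho^{1-3p/2}\big)
\end{equation}
for $\rho\ge8$. By \eqref{eq:avg}, this also holds for $1\le\rho<8$, even with the integral taken over $\R$.

Let $R\ge1$, $r\in\{0\}\cup[1,R]$ and $M_r=\sup_{|x|\ge r}|w|$. As $\|w\|_1\le1$, each closed interval of length $R$ contains a point where $|w|\le1/R$. Integrating $\partial_xw$ away from the origin, we find
$$M_r\le\frac1R+\int_{r<|x|<R}|\partial_xw|+R^{1/p'}\|\partial_xw\|_{L^p(|x|>R)}.$$
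Split the integral into dyadic pieces, together with $\{|x|<1\}$ if $r=0$. Then H\"older's inequality, \eqref{eq:weighted} and \eqref{eq:far} give
\begin{equation}\label{eq:sup}
\begin{gathered}
\mathbb A[M_r^p]^{1/p}\le\frac1R+C\Big(\frac{y(\ell)}\ell\Big)^{1/2}\Lambda_r,\\
\Lambda_r:=\sum_{\substack{\rho=2^j\ge1\\ r/2<\rho\le R}}\rho^{1/p'}\big(Y^2/\ell+Y^p\rho^{1-3p/2}\big)^{\gamma/2}.
\end{gathered}
\end{equation}
Put $\chi=2/(3p-2)$, and note that $1/p'+(1-3p/2)\gamma/2=3p/4-1$.

Suppose now that $p<p_c=4/3$. Then $\chi>1$ and $3p/4-1<0$. Take $R=\ell^\chi$ and $r\in[1,R]$. For $\rho\le R$ we have $1/\ell\le\rho^{1-3p/2}$, so
$$\Lambda_0^2\le CY^{2\gamma},\qquad\Lambda_r^2\le CY^{2\gamma}r^{3p/2-2}.$$
By \eqref{eq:unit}, $\|w\|_2^2\le2rM_0^p+M_r$. Hence \eqref{eq:avg}, \eqref{eq:sup} and Young's inequality give
$$y(2\ell)\le\tfrac14y(\ell)+C\Big(r\ell^{-p\chi}+r^{2/(2-p)}Y^2\ell^{-1/\gamma}+\ell^{-\chi}+Y^{2\gamma}r^{3p/2-2}\ell^{-1}\Big).$$
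Since $\chi>1$, $1/\gamma>1$ and $3p/2<2$, the choice $r=\ell^\delta$ with a small $\delta>0$ proves \eqref{eq:rec}.

\subsection{Proof of Lemma \ref{lem:sing}}
Let $p<p_c$. Iterating \eqref{eq:rec} from $y(1)\le1$, and using the monotonicity of $y$, we get $\Gamma(\ell)\le\min\{1,CY^2\ell^{-1-\varsigma}\}$. Then \eqref{eq:var} gives $Y^2\le1+CY^{2/(1+\varsigma)}$. So $Y$ is bounded independently of $T$.

Let $d=1$ and $4/3<p<2$, so that $\chi<1$. Put $\ell_0=Y^{2-p}$, and for $\ell\ge\ell_0$ take $R=(\ell/\ell_0)^\chi$. Then $Y^2/\ell=Y^pR^{1-3p/2}$, and since $3p/4-1>0$,
$$\Lambda_0^2\le CY^{2-p}R^{3p/2-2}=C\ell/R.$$
Using $\|w\|_2^2\le M_0$ and \eqref{eq:sup}, we get $y(2\ell)\le\frac14y(\ell)+C(\ell/\ell_0)^{-\chi}$. Iteration from $y(\ell_0)\le1$ gives $\Gamma(\ell)\le C(\ell/\ell_0)^{-\chi}$, and this bound is trivial for $\ell<\ell_0$. By \eqref{eq:var},
$$Y^2\le CY^{(2-p)\chi}\,T^{1-\chi}.$$
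This means $Y^2\le CT^{(3p-4)/(4p-4)}=CT^\kappa$. \qed

\section{Critical exponent: Proof of Theorem \ref{thm:main}}\label{sec:crit}
\subsection{The case $p<p_c$}
We first show that the initial datum is forgotten:
\begin{equation}\label{eq:forget}
\lim_{t\to\infty}\E\|u(t;0,x)-u(t;0,x')\|_2^2=0\qquad(x,x'\in H).
\end{equation}
By contraction in $H$ we may assume $x-x'\in L^1\cap L^\infty$. For $p\ge2$, \eqref{eq:forget} then follows from \eqref{eq:smooth}. For $p<2$, let $w$ be the difference, and allow constants to depend on $x,x'$. The argument for \eqref{eq:weighted}, applied on $[0,t]$, gives $t^{-1}\E\int_0^t\|\nabla w\|_p^p\le Ct^{-p/2}$ for $t\ge1$. Let $\varrho_R$ be a mollifier at scale $R$. As $w$ is bounded in $L^1\cap L^\infty$,
$$\|w\|_2^2\le2\|w*\varrho_R\|_2^2+C\|w-w*\varrho_R\|_p^p\le CR^{-d}+CR^p\|\nabla w\|_p^p.$$
Since $\|w\|_2$ is nonincreasing, $\E\|w(t)\|_2^2\le CR^{-d}+CR^pt^{-p/2}$. Letting $t\to\infty$ and then $R\to\infty$ proves \eqref{eq:forget}.

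In place of compactness we use the asymptotic centre method \cite{Edel}. Let $\vartheta_t\omega=\omega(t+\cdot)-\omega(t)$. On the Hilbert space $\mathcal X=L^2(\Omega,\mathcal F_0;H)$, the maps
$$\mathcal T_t\eta=u(0;-t,\eta\circ\vartheta_{-t})$$
form a semigroup of nonexpansive maps. The orbit $\mathcal T_t0=U_t$ is bounded, by Lemmas \ref{lem:deg} and \ref{lem:sing}. The function $\Psi(\eta)=\limsup_{t\to\infty}\|U_t-\eta\|_{\mathcal X}^2$ is therefore finite, continuous and strongly convex, and it has a unique minimizer $\xi$. Since $\Psi(\mathcal T_t\xi)\le\Psi(\xi)$, we have $\mathcal T_t\xi=\xi$ for all $t$.

The variable $\xi\circ\vartheta_{-t}$ has the law $\mu$ of $\xi$ and is independent of the increments after time $-t$. So $\mu$ is invariant, and it has a finite second moment. By \eqref{eq:forget} and dominated convergence, for every $x\in H$,
$$\|\mathcal T_tx-\xi\|_{\mathcal X}^2=\int_H\E\|u(t;0,x)-u(t;0,x')\|_2^2\,\mu(dx')\to0.$$
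This gives convergence in ${\tt W}_2$. If $\mu'$ is any invariant probability measure and $F\in C_b(H)$, then
$$\int F\,d\mu'=\int\E F(u(t;0,x))\,\mu'(dx)\to\int F\,d\mu,$$
so $\mu'=\mu$. For $p\ge2$ we have $\xi=U_\infty$, and Lemma \ref{lem:deg} i) gives the rate. This proves part i).

\subsection{The case $p>p_c$}
From now on assume \ref{A2}. Since
\begin{equation}\label{eq:init}
\|u(t;0,x)-u(t;0,0)\|_2\le\|x\|_2,
\end{equation}
it suffices to prove part iii) for $u=u(\cdot;0,0)$. The upper bounds are in Lemmas \ref{lem:deg} and \ref{lem:sing}. If $\mu'$ were an invariant probability measure, \eqref{eq:init} would give $\PP(\|u(t)\|_2>2r)\le2\mu'(\|x\|_2>r)$ for all $t$. So part ii) follows once we show that $\|u(t)\|_2$ is not bounded in probability.

Let $p>p_c$ and $t\ge1$. By Lemmas \ref{lem:deg} and \ref{lem:sing}, $\E\|u(s)\|_2^p\le Ct^{p\kappa/2}$ for $s\le t$. Take $R=Kt^{p/(2\lambda)}$ with $K\ge8$. Then $R^dt^\kappa=K^dt$. From \eqref{eq:mass} and \eqref{eq:tail},
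$$\E|\langle u(t),\psi_R\rangle-m(t)|\le CtR^{-\lambda}(R^dt^\kappa)^{(p-1)/2}=CK^{(3d-p(d+2))/2}\sqrt t.$$
The exponent of $K$ is negative. Fix $K$ so large that the difference on the left exceeds $\bar m\sqrt t/4$ with probability at most $0.05$. We have $\PP(m(t)\ge\bar m\sqrt t/2)>0.3$ and $\|\psi_R\|_2=Ct^{(1-\kappa)/2}$. So the unit vector $f_t=\psi_R/\|\psi_R\|_2$ satisfies
\begin{equation}\label{eq:anti}
\PP\big(\langle u(t),f_t\rangle\ge c\,t^{\kappa/2}\big)\ge\tfrac14\qquad(t\ge1).
\end{equation}
This proves parts ii) and iii) for $p>p_c$.

\subsection{The case $p=p_c$}
Now $\lambda=dp/2$ and $2d/p-1=d/2$. We show that, on average over time, every dyadic scale carries energy of order at least one. For $R\ge8$ put $\ell=R^d$ and
\begin{gather*}
a_R=R^{-d/2}\langle u,\psi_R\rangle,\qquad b_R=\|u\|_{L^2(A_R'')},\qquad z_R=R^{-d/2}\|u\|_{L^1(A_R')}\le Cb_R,\\
X_R=\min\{1,a_R^2+b_R^2\}.
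\end{gather*}
By \eqref{eq:mass}, \eqref{eq:holder} and \eqref{eq:cacc}, for $s\ge0$,
\begin{equation}\label{eq:critmass}
\frac{|m(s+\ell)-m(s)|}{\sqrt\ell}\le|a_R(s)|+|a_R(s+\ell)|+C\Big(b_R(s)^2+\frac1\ell\int_s^{s+\ell}z_R^p\Big)^{1/p'}.
\end{equation}
We claim that there is $c_0>0$ such that, for all $s\ge0$ and $R\ge8$,
\begin{equation}\label{eq:claim}
\E X_R(s)+\E X_R(s+\ell)+\frac1\ell\int_s^{s+\ell}\E X_R(t)\,dt\ge c_0.
\end{equation}

Suppose that the left side tends to zero along a sequence of pairs $(s,R)$. Then $a_R(s)$, $a_R(s+\ell)$ and $b_R(s)$ tend to zero in probability, and $z_R(s+\ell\,\cdot)\to0$ in measure on $\Omega\times(0,1)$. We check that $\ell^{-1}\int_s^{s+\ell}z_R^p\to0$ in probability. If $d\ge2$, then $p\ge2$, and this follows from the uniform integrability given by \eqref{eq:UI}.

If $d=1$, then $p=4/3$, and we use a local estimate in the manner of \cite{HP}. Let $\zeta$ be a cutoff between $A_R'$ and $A_R''$, and put $Z=\int\zeta^4u^2$. Testing with $\zeta^4u$ gives
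$$Z'\le CR^{-4/3}\int(\zeta^4u^2)^{2/3}\le CR^{-1}Z^{2/3}.$$
On the event $\{b_R(s)\le1\}$, whose probability tends to one, we thus have $z_R^2\le CZ\le C$ throughout $[s,s+\ell]$. Bounded convergence gives the assertion.

So the right side of \eqref{eq:critmass} tends to zero in probability. But the left side is the modulus of a centred Gaussian variable of variance $\bar m^2>0$. This contradiction proves \eqref{eq:claim}.

For large $T$, let $\mathcal R$ be the set of powers of two with $R\ge8$ and $R^d\le T$. It has $n\ge c\log T$ elements. Integrating \eqref{eq:claim} over $s\in[T,2T]$ gives $3\int_T^{3T}\E X_R\ge c_0T$ for each $R\in\mathcal R$. Hence $\E\sum_{R\in\mathcal R}X_R(t_T)\ge c_0n/6$ for some $t_T\in[T,3T]$. The sum is at most $n$, so it is at least $c_0n/12$ with probability at least $c_0/12$.

The annuli $A_R''$, $R\in\mathcal R$, have bounded overlap. Also $(RR')^{-d/2}\langle\psi_R,\psi_{R'}\rangle\le C(R/R')^{d/2}$ for $R\le R'$, so the Gram matrix of $\{R^{-d/2}\psi_R\}$ is bounded on $\ell^2$. Therefore $\sum_{R\in\mathcal R}(a_R^2+b_R^2)\le C\|u\|_2^2$, and
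$$\PP\big(\|u(t_T)\|_2^2\ge c\log T\big)\ge c_0/12.$$
This proves part ii). If $d\ge2$, then $\|U_{t_T}-U_T\|_{L^2(\Omega;H)}\le C$ by \eqref{eq:dyadic}. Hence $\E\|U_T\|_2^2\ge c\log T$ for large $T$, which completes the proof of part iii). \qed

\section{Large deviation principle: Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}
Here $\kappa<0$. Put $\theta=(\lambda+p)/(2\lambda)$. By \eqref{eq:contr} and \eqref{eq:smooth},
$$\|U_t^h-U_\tau^h\|_2\le C\|h\|_{L^2}^\theta\,\tau^{\kappa/2}\qquad(\tau\le t\le2\tau).$$
So $U_t^h\to U_\infty^h$, uniformly on bounded sets of controls. By Theorem \ref{thm:majee}, $h\mapsto U_\infty^h$ is weak-to-strong continuous on such sets. Therefore the infimum defining ${\tt V}$ is attained when finite, and $\{{\tt V}\le L\}=\{U^h_\infty:\frac12\|h\|_{L^2}^2\le L\}$ is compact.

Let $U_t^\eps$, $t\le\infty$, be defined like $U_t$ with noise coefficient $\eps\sigma$, where $0<\eps\le1$. Then $\mu^\eps={\rm Law}(U_\infty^\eps)$. We show that the $U_{2^n}^\eps$ are exponentially good approximations of $U_\infty^\eps$. For $j\ge0$ set
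$$M_j^\eps=2^{-j/2}\|u_\eps(-2^j;-2^{j+1},0)\|_1.$$
By \eqref{eq:scaling} and Lemma \ref{lem:L1}, $\E M_j^\eps\le C_1$, uniformly in $j$ and $\eps$. By \eqref{eq:gauss} with $\eps S$ in place of $S$, the event $B_n^\eps=\bigcup_{j\ge n}\{M_j^\eps>C_1+j\}$ satisfies
\begin{equation}\label{eq:bad}
\limsup_{\eps\to0}\eps^2\log\PP(B_n^\eps)\le-\frac{n^2}{2S^2}.
\end{equation}
Outside $B_n^\eps$, \eqref{eq:smooth} gives
$$\|U_\infty^\eps-U_{2^n}^\eps\|_2\le C\sum_{j\ge n}(C_1+j)^\theta2^{j\kappa/2}=:\delta_n,\qquad\delta_n\to0.$$

\emph{Lower bound.} Let $G$ be open and contain the ball of radius $3\delta$ about $x=U_\infty^h$. Choose $n$ with $\delta_n<\delta$, $\|U^h_{2^n}-x\|_2<\delta$ and $n>S\|h\|_{L^2}$. Then
$$\mu^\eps(G)\ge\PP(\|U_{2^n}^\eps-x\|_2<2\delta)-\PP(B_n^\eps).$$
Theorem \ref{thm:majee} and \eqref{eq:bad} give $\liminf\eps^2\log\mu^\eps(G)\ge-\frac12\|h\|_{L^2}^2$.

\emph{Upper bound.} Let $F$ be closed and $0\le L<\inf_F{\tt V}$. Choose $\delta>0$ such that the compact set $\{{\tt V}\le L\}$ is at distance more than $3\delta$ from $F$. For large $n$ we have $\delta_n<\delta$ and $n^2>2S^2L$, and ${\rm dist}(U_{2^n}^h,F)>\delta$ whenever $\frac12\|h\|_{L^2}^2\le L$. Since
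$$\mu^\eps(F)\le\PP({\rm dist}(U_{2^n}^\eps,F)\le\delta)+\PP(B_n^\eps),$$
Theorem \ref{thm:majee} and \eqref{eq:bad} give $\limsup\eps^2\log\mu^\eps(F)\le-L$. \qed

\section{Time-uniform TCI inequality: Proof of Theorem \ref{thm:tci}}\label{sec:tci}
\subsection{Proof of part i)}
We use the Girsanov coupling of \cite{DGW}, as in \cite[Section 5]{Majee}, with the smoothing effect in place of Gronwall's lemma. Write $u=\mathcal G(W)$ on $[0,T]$, let $\Ent(\nu|\pi)<\infty$, and set $d\PP_*=\frac{d\nu}{d\pi}(u)\,d\PP$. There is an adapted process $h$ such that $W_*=W-\int_0^\cdot h$ is a cylindrical Wiener process under $\PP_*$ and
$$\E_*[\mathfrak h^2]=2\Ent(\nu|\pi),\qquad\mathfrak h:=\|h\|_{L^2(0,T;\cH)}.$$

For $r\in[0,T]$, the path $W_*+\int_0^{\cdot\wedge r}h$ agrees with $W$ up to time $r$ and has independent Wiener increments afterwards. Its law under $\PP_*$ is therefore absolutely continuous with respect to Wiener measure. So its image $u^{(r)}$ under $\mathcal G$ is well defined, and almost surely solves the equation with noise $W_*$ and force $\sigma h\mathbf 1_{[0,r]}$. The pair $(u^{(T)},u^{(0)})$ is a coupling of $(\nu,\pi)$.

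Fix a rational $t\in(0,T]$ and put $r_j=(t-2^j)_+$ for $j\in\mathbb Z$. The difference $u^{(r_j)}-u^{(r_{j+1})}$ has $L^1$ norm at most $S\mathfrak h2^{j/2}$ at time $r_j$, and is unforced afterwards. It vanishes if $r_j=0$. By \eqref{eq:smooth}, its $L^2$ norm at time $t$ is at most $C\mathfrak h^\theta2^{j\kappa/2}$, where again $\theta=(\lambda+p)/(2\lambda)$. By \eqref{eq:contr}, $\|u^{(T)}(t)-u^{(r_i)}(t)\|_2\le S\mathfrak h2^{i/2}$. Summing over $j\ge i$ and using $\kappa<0$, we find that almost surely, for all $i\in\mathbb Z$,
$$\|u^{(T)}(t)-u^{(0)}(t)\|_2\le S\mathfrak h\,2^{i/2}+C\mathfrak h^\theta2^{i\kappa/2}.$$
If $\mathfrak h>0$, choose $i$ with $2^i\le\mathfrak h^{4/p-2}<2^{i+1}$. Since $\theta+\kappa(2/p-1)=2/p$, both terms are at most $C\mathfrak h^{2/p}$. By continuity in $t$,
$${\tt W}_p(\nu,\pi)^p\le\E_*\Big[\sup_{t\le T}\|u^{(T)}(t)-u^{(0)}(t)\|_2^p\Big]\le C\,\E_*[\mathfrak h^2],$$
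which is \eqref{eq:tci}. The inequality passes to $\mu_t$, because evaluation at time $t$ is $1$-Lipschitz.

Now let $\Ent(\nu|\mu)<\infty$, and let $\nu_t$ be the law of $U_t$ under $\frac{d\nu}{d\mu}(U_\infty)\,d\PP$. Then $\Ent(\nu_t|\mu_t)\le\Ent(\nu|\mu)$, and $\nu_t\to\nu$, $\mu_t\to\mu$ weakly. Lower semicontinuity of ${\tt W}_p$ gives \eqref{eq:tci} for $\mu$.

Concentration follows by Marton's argument \cite{Marton}. Let $\pi(A)\ge1/2$, and suppose that $B=\{{\rm dist}(\cdot,A)>r\}$ has positive measure. Applying \eqref{eq:tci} to $\pi(\cdot|A)$ and $\pi(\cdot|B)$ gives
$$r\le({\tt C}\log2)^{1/p}+\big({\tt C}\log(1/\pi(B))\big)^{1/p},$$
so that $\pi(B)\le Ce^{-cr^p}$.

\subsection{Proof of part ii)}
Let $u_0=0$ and pick $k$ with $\phi_k\ne0$. The skeleton solution with constant control $e_k$ is nonzero at some time $t_0\in(0,1]$. Thus $h=\mathbf 1_{[1-t_0,1]}e_k$ satisfies $3\delta:=\|u_h(1)\|_2>0$. For small $\eps$, Theorem \ref{thm:majee} and \eqref{eq:energy} give
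$$\PP(\|u_\eps(1)\|_2>2\delta)\ge e^{-C/\eps^2},\qquad\PP(\|u_\eps(1)\|_2\le\delta)\ge\tfrac12.$$
By \eqref{eq:scaling}, $\alpha_*(\delta\eps^{-2/p})\ge e^{-C/\eps^2}$. This is the bound $\alpha_*(r)\ge e^{-Cr^p}$ for large $r$.

Finally let $p>p_c$. By symmetry, the half-space $\{x:\langle x,f_t\rangle\le0\}$ has $\mu_t$-measure at least $1/2$. Hence \eqref{eq:anti} gives $\alpha_{\mu_t}(r)\ge1/4$ for $r<ct^{\kappa/2}$. Letting $t\to\infty$ proves part ii). The last assertion of the theorem follows by combining parts i) and ii). \qed

\end{document}
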